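\documentclass[12pt, final]{article}
\usepackage{a4}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\osc}{osc}

\title{On the intractability of the extension criterion for $n$-cyclically monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent \textbf{Abstract.} The extension theorems of Bauschke--Wang and Bo\c{t}--Csetnek for an $n$-cyclically monotone operator $S$ assume that the conjugate of the Fitzpatrick function of order $n$ majorizes the duality pairing. Fix $n\geq 3$ and consider operators on $\R^d$ with finite integer graph, where $d$ is part of the input. We show that verifying this hypothesis is coNP-complete, even if $S$ is $(2n-3)$-cyclically monotone. Moreover, it is NP-hard to distinguish the operators for which the one-point extension theorem fails from those having an extension that is both maximal monotone and $n$-cyclically monotone. Unless P $=$ NP, no sufficient condition that covers the latter operators can therefore be tested in polynomial time. We also prove two unconditional lower bounds: the hypothesis has no semidefinite representation, and the number of points that must be inspected together to verify it is $(n-1)(d+O(1))$.\\

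\section{Introduction and preliminaries}

Our starting point is the article of Bo\c{t} and Csetnek \cite{bc}. Given an $n$-cyclically monotone operator $S$ on a reflexive Banach space, a linear, continuous and monotone operator $B$ and a functional $w^*$, they find, under coercivity or interiority conditions, a pair $(x,w^*-Bx)$ that can be added to the graph of $S$ without destroying $n$-cyclic monotonicity. This generalizes the Hilbert space result of Bauschke and Wang \cite{bw}, which in turn goes back to Voisei's refinement \cite{voisei99} of the Debrunner--Flor theorem \cite{df}. The three extension theorems of \cite{bc} share with \cite{bw} the hypothesis
\begin{equation}\label{H}
p\leq F_{S,n}^*,\tag{$H_n$}
\end{equation}
where $p$ is the duality pairing and $F_{S,n}$ is the Fitzpatrick function of order $n$ from \cite{bbbrw}.

For $n=2$ this hypothesis holds for every monotone operator. For $n\geq 3$ it is checked through sufficient conditions, see \cite[Corollary 2.8]{bw}. It holds, for instance, when $S$ is $(2n-2)$-cyclically monotone, and also when $S$ is contained in an operator that is both maximal monotone and $n$-cyclically monotone. That higher orders behave differently from order two is known from the maximal $3$-cyclically monotone operators that are not maximal monotone \cite{bbbrw,bw-biz}. Further explicit examples are constructed in \cite{bueno}, and convex-analytic characterizations of $n$-cyclic monotonicity are given in \cite{voisei27}. We are not aware of any lower bound on the difficulty of verifying \eqref{H}.

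One would like to improve the extension theorems by replacing \eqref{H} with a condition that can be read off the graph of $S$. We show how little room there is for this when $n\geq3$, already for finite graphs in Euclidean spaces of unrestricted dimension. The hypothesis is necessary if the conclusion is to hold for all $w^*$, and it encodes the copositivity of an arbitrary matrix. Our main result, Theorem \ref{gap}, goes further and excludes conditions that are merely sufficient: every such condition is coNP-hard to test, as soon as it is satisfied by all finite parts of maximal monotone $n$-cyclically monotone operators. By contrast, the interpolation conditions for monotone, cocoercive or Lipschitz operators involve only two points at a time, see \cite{rbch}. The main work lies in Theorem \ref{construction}, which builds a maximal monotone $n$-cyclically monotone operator from an arbitrary graph without large cliques.

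The rest of this section collects the facts about copositive matrices and $n$-cyclically monotone operators that we use. Section 2 contains the lower bounds and their proofs. Section 3 sums up and lists two open questions.

\subsection{Elements of copositivity and complexity}

A symmetric matrix $A$ is \emph{copositive} if $\lambda^\top A\lambda\geq0$ for every probability vector $\lambda$. We write $\|A\|=\max_{i,j}|A_{ij}|$. A \emph{spectrahedral shadow} is a linear image of the solution set of a linear matrix inequality. This class of sets is stable under linear images and linear preimages. For a finite simple graph $\Gamma$ on $V=\{1,\dots,N\}$, we write $i\sim j$ for adjacency, $E_\Gamma$ for the adjacency matrix and $\omega(\Gamma)$ for the largest size of a clique. In complexity statements integers are written in binary.

\begin{theorem}\label{facts}
\begin{enumerate}
\item[(i)] (Motzkin--Straus \cite{ms}) The maximum of $\lambda^\top E_\Gamma\lambda$ over all probability vectors is $1-1/\omega(\Gamma)$.
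\item[(ii)] (cf. \cite{mk,vavasis}) Copositivity of rational matrices belongs to coNP.
\item[(iii)] (Zuckerman \cite{zuck}, derandomizing H\aa stad \cite{hastad}) For each $\delta\in(0,1/2)$ it is NP-hard to distinguish graphs on $N$ vertices with $\omega(\Gamma)\geq N^{1-\delta}$ from those with $\omega(\Gamma)\leq N^{\delta}$.
\item[(iv)] (Bodirsky--Kummer--Thom \cite{bkt}) The cone of copositive $5\times5$ matrices is not a spectrahedral shadow.
\end{enumerate}
\end{theorem}

For $W\geq0$ let $A(\Gamma,W)$ have the entry $-1$ in position $(i,j)$ if $i\sim j$, and the entry $W$ otherwise, in particular on the diagonal. By (i), the minimum of its quadratic form over probability vectors is $(W+1)/\omega(\Gamma)-1$. This gives the standard equivalence (cf. \cite{dkp})
\begin{equation}\label{clique}
A(\Gamma,W)\mbox{ is copositive}\ \Leftrightarrow\ \omega(\Gamma)\leq W+1.
\end{equation}

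\subsection{$n$-cyclically monotone operators}

Let $X$ be a real reflexive Banach space and $S:X\rightrightarrows X^*$ an operator with nonempty graph $G(S)$ and domain $D(S)$. The \emph{cost of the step} from $(s,s^*)\in G(S)$ to $(t,t^*)\in G(S)$ is $\langle s^*,s-t\rangle$, and the cost of a walk is the sum of the costs of its steps. The operator is \emph{$n$-cyclically monotone}, or \emph{$n$-monotone}, if every closed walk with $n$ steps has nonnegative cost. Points may be repeated, so shorter closed walks are included. \emph{Maximal monotone} has its usual meaning, which refers to $n=2$. A \emph{part} of $S$ is an operator whose graph is a nonempty subset of $G(S)$. We identify $\R^d$ with its dual. By Minty's theorem \cite{minty}, a monotone operator $T$ on $\R^d$ is maximal monotone if and only if $\Id+T$ is onto.

A \emph{chain} is a sequence $\gamma=((s_l,s_l^*))_{l=1}^{n-1}$ in $G(S)$. Put $\alpha_\gamma=s_1$, $\beta_\gamma=s_{n-1}^*$ and
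$$\theta_\gamma=\sum_{l=1}^{n-2}\langle s_l^*,s_l-s_{l+1}\rangle+\langle s_{n-1}^*,s_{n-1}\rangle .$$
The \emph{Fitzpatrick function of order $n$} is
$$F_{S,n}(x,x^*)=\sup_\gamma\{\langle x^*,\alpha_\gamma\rangle+\langle\beta_\gamma,x\rangle-\theta_\gamma\},$$
and \eqref{H} says that its Fenchel conjugate satisfies $F_{S,n}^*(y^*,y)\geq\langle y^*,y\rangle$ on $X^*\times X$.

\begin{proposition}\label{polar} (cf. \cite[Proposition 2.7]{bbbrw}) If $S$ is $n$-monotone, then $G(S)\cup\{(x,x^*)\}$ is $n$-monotone if and only if $F_{S,n}(x,x^*)\leq\langle x^*,x\rangle$.
\end{proposition}

\begin{theorem}\label{BC} (cf. \cite[Theorems 4 and 6]{bc}) Let $S$ be $n$-monotone and satisfy \eqref{H}, and let $B:X\to X^*$ be linear, continuous and monotone. Assume that $D(S)$ is bounded, or that $\langle Bx,x\rangle/\|x\|\to+\infty$ as $\|x\|\to+\infty$. Then to each $w^*\in X^*$ there corresponds an $x\in\cl\co D(S)$ for which $G(S)\cup\{(x,w^*-Bx)\}$ is $n$-monotone.
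\end{theorem}

\section{Lower bounds}

We begin with two elementary observations. The first shows that \eqref{H} cannot be weakened in Theorem \ref{BC}.

\begin{proposition}\label{necessary} Let $S$ be $n$-monotone and $B:X\to X^*$ linear, continuous and monotone. If for every $w^*\in X^*$ there is an $x\in X$ such that $G(S)\cup\{(x,w^*-Bx)\}$ is $n$-monotone, then \eqref{H} holds.
\end{proposition}

\noindent{\bf Proof.} Given $(y,y^*)$, take $x$ corresponding to $w^*=y^*+By$ and put $x^*=w^*-Bx$. Proposition \ref{polar} gives
$$F_{S,n}^*(y^*,y)\geq\langle y^*,x\rangle+\langle x^*,y\rangle-\langle x^*,x\rangle=\langle y^*,y\rangle+\langle B(x-y),x-y\rangle,$$
and the last term is nonnegative.\hfill$\Box$\medskip

For two chains $\gamma,\gamma'$ let $Q_{\gamma\gamma'}$ be half the cost of the closed walk that runs through $\gamma$ and then through $\gamma'$. This walk has $2n-2$ steps. The matrix $Q$ is symmetric, and $Q_{\gamma\gamma}$ is the cost of $\gamma$ closed up on itself.

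\begin{proposition}\label{copos} An operator $S$ on $\R^d$ satisfies \eqref{H} if and only if every finite principal submatrix of $Q$ is copositive. It suffices to consider submatrices of order at most $d+1$.
\end{proposition}

\noindent{\bf Proof.} Let $\psi(y^*,y)$ be the infimum of $\sum\lambda_\gamma\theta_\gamma$ over the finitely supported probability vectors with $\sum\lambda_\gamma\alpha_\gamma=y$ and $\sum\lambda_\gamma\beta_\gamma=y^*$. Then $\psi$ is convex and $F_{S,n}^*=\psi^{**}\leq\psi$. If $p\leq\psi$, then $\psi$ is proper, $\psi^{**}$ is its lower semicontinuous hull, and $p\leq\psi^{**}$ by continuity of $p$. Thus \eqref{H} is equivalent to $p\leq\psi$. The first assertion now follows from
\begin{equation}\label{quad}
\sum_\gamma\lambda_\gamma\theta_\gamma-\Big\langle\sum_\gamma\lambda_\gamma\beta_\gamma,\sum_\gamma\lambda_\gamma\alpha_\gamma\Big\rangle=\sum_{\gamma,\gamma'}\lambda_\gamma\lambda_{\gamma'}Q_{\gamma\gamma'}.
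\end{equation}
If the support of $\lambda$ has more than $d+1$ elements, it carries a vector $\delta\neq0$ with $\sum\delta_\gamma=0$ and $\sum\delta_\gamma\alpha_\gamma=0$. The left side of \eqref{quad} is affine along $\delta$. Hence the support can be reduced without increasing its value.\hfill$\Box$

\begin{remark}\label{suff}\rm In $\R^d$ both sufficient conditions from the introduction are now visible. The operator $S$ is $(2n-2)$-monotone exactly when $Q$ has nonnegative entries. A part of a maximal monotone $n$-monotone operator satisfies \eqref{H} by Minty's theorem and Proposition \ref{necessary} with $B=\Id$.
\end{remark}

From now on $n\geq3$ is fixed. We show that as soon as closed walks with $2n-2$ steps may have negative cost, every copositivity problem occurs.

Let $A$ be a symmetric $N\times N$ matrix, $\Lambda\in\R$ and $I=V\times\{1,\dots,n-1\}$. A matrix $c$ on $I\times I$ is \emph{of type} $(A,\Lambda)$ if its diagonal is zero,
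\begin{equation}\label{type}
c\big((i,l),(i,l+1)\big)=0\quad(l\leq n-2),\qquad c\big((i,n-1),(j,1)\big)=A_{ij},
\end{equation}
and all its other entries are at least $\Lambda$. We call the steps in \eqref{type} \emph{cheap} and the other steps between distinct indices \emph{expensive}. An operator with graph $\{(s_a,s_a^*):a\in I\}$ \emph{realizes} $c$ if there are numbers $u_a$ with
$$\langle s_a^*,s_a-s_b\rangle=c(a,b)+u_a-u_b\quad\mbox{for all }a,b\in I.$$
The costs of closed walks can then be computed from $c$.

Let $(e_a)$ be the standard basis of $\R^I$. When all expensive entries of $c$ equal $\Lambda$, we denote by $S(A,\Lambda)$ the operator on $\R^I$ with graph $\{(e_a,-c(a,\cdot)):a\in I\}$. It realizes $c$ with $u=0$.

\begin{theorem}\label{encoding} Let $A$ have nonnegative diagonal, let $\Lambda\geq2n\|A\|$, and let $S$ realize a matrix of type $(A,\Lambda)$. Then $S$ is $(2n-3)$-monotone, and it satisfies \eqref{H} if and only if $A$ is copositive. More generally, the part of $S$ indexed by $I'\subseteq I$ satisfies \eqref{H} if and only if the principal submatrix of $A$ indexed by $\{i:(i,l)\in I'\mbox{ for all }l\}$ is copositive or empty.
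\end{theorem}

\noindent{\bf Proof.} Consider a closed walk with at most $2n-2$ steps. If one step is expensive, the walk costs at least $\Lambda-(2n-3)\|A\|\geq\|A\|$. Otherwise, each step between distinct indices raises the second coordinate by one modulo $n-1$. The number of such steps is then $0$, $n-1$ or $2n-2$, and the cost is $0$, $A_{ii}$ or $2A_{ij}$, respectively, for some $i,j$. So $S$ is $(2n-3)$-monotone.

It also follows that $Q_{\gamma\gamma'}$ can be negative only if the walk through $\gamma$ and $\gamma'$ consists of $2n-2$ cheap steps and visits two different first coordinates $i$ and $j$. Say $\gamma$ starts at $(i,l)$.

If $l=1$, then $\gamma=\gamma_i$ and $\gamma'=\gamma_j$, where $\gamma_i=((i,1),\dots,(i,n-1))$. The principal submatrix of $Q$ indexed by $\gamma_1,\dots,\gamma_N$ is $A$.

If $l>1$, then $\gamma$ runs from $(i,l)$ to $(j,l-1)$ and $\gamma'$ from $(j,l)$ to $(i,l-1)$, so each determines the other. Closing either of them on itself takes an expensive step. Hence $Q_{\gamma\gamma},Q_{\gamma'\gamma'}\geq\|A\|\geq|Q_{\gamma\gamma'}|$, and this $2\times2$ block is positive semidefinite.

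Thus $Q$ has pairwise disjoint diagonal blocks, one equal to $A$ and the others positive semidefinite, and all entries outside these blocks are nonnegative. It is therefore copositive exactly when $A$ is. The same applies to the submatrix formed by the chains in $I'$, and Proposition \ref{copos} completes the proof.\hfill$\Box$\medskip

Let $h(n,d)$ be the least number such that an operator on $\R^d$ satisfies \eqref{H} whenever all its parts with at most $h(n,d)$ points do. For monotonicity itself two points suffice in every dimension.

\begin{corollary}\label{exact} Let $n\geq3$ be fixed.
\begin{enumerate}
\item[(i)] Deciding \eqref{H} for operators with finite integer graph, the dimension being part of the input, is coNP-complete. This remains true for $(2n-3)$-monotone operators with polynomially bounded entries.
\item[(ii)] Let $m=5(n-1)$. The convex cone of all $(s_a^*)_{a=1}^m\in(\R^m)^m$ for which $\{(e_a,s_a^*):a\leq m\}$ satisfies \eqref{H} is not a spectrahedral shadow.
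\item[(iii)] For $d\geq4$ one has $(n-1)(d-2)\leq h(n,d)\leq(n-1)(d+1)$.
\end{enumerate}
\end{corollary}

\noindent{\bf Proof.} (i) The matrix $Q$ has polynomial size, so the problem is in coNP by Proposition \ref{copos} and Theorem \ref{facts}(ii). For an integer $1\leq W\leq N$, Theorem \ref{encoding} and \eqref{clique} show that $S(A(\Gamma,W),2nW)$ violates \eqref{H} exactly when $\omega(\Gamma)\geq W+2$. The latter question is NP-complete.

(ii) The set is a convex cone because $Q$ depends linearly on $(s_a^*)$. Take $N=5$ and the preimage of this cone under the linear map $(A,\Lambda)\mapsto S(A,\Lambda)$. Its projection to the variable $A$ is the copositive cone. One inclusion holds because $A$ is a principal submatrix of $Q$, and the other follows from Theorem \ref{encoding}. Now apply Theorem \ref{facts}(iv).

(iii) The upper bound follows from Proposition \ref{copos}. For the lower bound let $N=d-2$ and $A=A(\Gamma,N-2)$, with $\Gamma$ complete. By \eqref{clique}, $A$ is not copositive, but all its proper principal submatrices are. Let $\Lambda=2n\|A\|$ and, for $a=(i,l)$ and $b=(j,l')$,
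$$c(a,b)=\begin{cases}\Lambda\big[(j-i)^2+(l'-l)(l'-l-1)\big],& l<n-1,\\
\Lambda\big[(j-i)^2+(l'-l)^2\big],& l=n-1,\ l'>1,\\
A_{ij},& l=n-1,\ l'=1.\end{cases}$$
This matrix is of type $(A,\Lambda)$. In $\R^2\times\R^N=\R^d$ put $s_b=(j,1,e_j)$ if $l'=1$ and $s_b=(j,l',0)$ otherwise, and let $u_b=\Lambda(j^2+l'^2)$. For each $a$, the number $c(a,b)-u_b$ is an affine function of $s_b$. Call its gradient $-s_a^*$. Since $c(a,a)=0$, the pairs $(s_a,s_a^*)$ realize $c$. By Theorem \ref{encoding}, this operator with $(n-1)N$ points violates \eqref{H}, while all its proper parts satisfy it.\hfill$\Box$\medskip

Corollary \ref{exact} leaves open the possibility of a tractable condition that is stronger than \eqref{H}, yet holds for all parts of maximal monotone $n$-monotone operators. To exclude this, we must extend $S(A(\Gamma,W),\Lambda)$ to such an operator, knowing only that $\Gamma$ has no large clique.

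The information on cliques enters through a concave function. Let $\omega(\Gamma)\leq k$ and
$$\mathcal P=\Big\{\xi\in\R^V:\ \sum_{j\in K}\xi_j\geq|K|(|K|-1)\mbox{ for every nonempty clique }K\Big\}.$$
Singletons are cliques, so $\mathcal P\subseteq\R_+^V$. Let $\Xi$ be the set of vertices of $\mathcal P$. Every coordinate of a vertex occurs in an active constraint, hence $\Xi\subseteq[0,k^2]^V$. Define
$$\Phi(y)=\min_{\xi\in\Xi}\langle\xi,y\rangle\qquad(y\in\R^V).$$
For $y\geq0$ this is also the minimum over $\mathcal P$, and linear programming duality gives
\begin{equation}\label{packing}
\Phi(y)=\max\Big\{\sum_K\pi_K|K|(|K|-1):\ \pi\geq0,\ \sum_{K\ni j}\pi_K=y_j\mbox{ for all }j\Big\}.
\end{equation}
In particular, for $y\geq0$ and each $i\in V$,
\begin{equation}\label{Phi}
0\leq\Phi(y)\leq(k-1)\sum_jy_j\qquad\mbox{and}\qquad\Phi(y)\leq k^2\sum_{j\neq i}y_j.
\end{equation}
The next lemma says that $\Phi$ increases in the direction of any vertex of $\Gamma$ that is adjacent to almost all the mass of $y$.

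\begin{lemma}\label{marginal} Let $y\geq0$ with $\sum_jy_j\leq1$, and let $\xi\in\Xi$ satisfy $\langle\xi,y\rangle=\Phi(y)$. If $i\in V$ and $b\geq0$ are such that $\sum_{j\not\sim i}y_j\leq b$ and $\sum_{j\sim i}y_j>kb$, then $\xi_i-\Phi(y)\geq2-k^2b$.
\end{lemma}

\noindent{\bf Proof.} Let $\pi$ be optimal in \eqref{packing}. Call a clique \emph{inner} if all its vertices are adjacent to $i$. The other cliques have total weight at most $b$. They cover a mass of at most $kb$ and contribute at most $k^2b$ to $\Phi(y)$. Hence some inner clique has positive weight.

For every inner clique $K$ of positive weight, complementary slackness gives $\sum_{j\in K}\xi_j=|K|(|K|-1)$. The constraint for $K\cup\{i\}$ then yields $\xi_i\geq2|K|$. Therefore $\xi_i\geq2$, and the inner cliques contribute at most $(\xi_i/2-1)\sum_K\pi_K|K|\leq\xi_i/2-1$. Thus $\xi_i-\Phi(y)\geq\xi_i/2+1-k^2b\geq2-k^2b$.\hfill$\Box$

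\begin{theorem}\label{construction} Let $n\geq3$ be fixed. For integers $N\geq1$ and $k\geq2$ one can compute, in time polynomial in $N$ and $k$, an integer $\Lambda_0\geq6nk^2$ with the following property. If $\Gamma$ has $N$ vertices, $\omega(\Gamma)\leq k$ and $\Lambda\geq\Lambda_0$, then $S(A(\Gamma,3k^2),\Lambda)$ has an extension that is maximal monotone and $n$-monotone.
\end{theorem}

If $\Gamma$ has an edge, this operator has a closed walk of negative cost with $2n-2$ steps, so the extension cannot be a subdifferential. We use instead a sum of subdifferentials, some of which are multiplied by logarithmic cut-off functions. A logarithmic barrier pays for the error caused by each cut-off. The $i$-th barrier has to be removed near $e_{(i,1)}$, and the closed walks that pass there are controlled by Lemma \ref{marginal}.\medskip

\noindent{\bf Proof.} \emph{Step 1: the operator.} Put
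$$\eps=\frac1{4n},\qquad M=n^2(k+2),\qquad\rho=\rho_{n-1}=\frac{\eps}{8k^2}.$$
For $l=n-2,\dots,1$ define in turn $R_l=(M+1)/\rho_{l+1}$ and $\rho_l=\eps/(4R_l)$, so that $\rho_1\leq\dots\leq\rho_{n-1}$. Finally, let
$$\mu=\frac{\eps\rho_1^2}{2Nn^4},\qquad q=\Big\lceil\frac{3k^2Nn^2}{\mu}\Big\rceil,\qquad\tau=3^{-q},\qquad L=\ln\Big(1+\frac1\tau\Big),\qquad\Lambda_0=\frac4\tau .$$
Then $L\geq q$ and $\Lambda_0\geq6nk^2$. For fixed $n$, the number $q$ is bounded by a polynomial in $N$ and $k$, so $\Lambda_0$ can be computed in polynomial time.

Let $\Delta$ be the simplex of probability vectors in $\R^I$. We regard $\Phi$ and the functionals $\xi\in\Xi$ as functions of the coordinates $(y_{j,1})_{j\in V}$ of $y\in\R^I$. Consider the affine functions
$$P(y)=\sum_iy_{i,n-1},\qquad m_i(y)=\sum_{l\geq2}y_{i,l},\qquad o_{i,l}(y)=1-\sum_{l'\leq l}y_{i,l'},$$
$$t_i(y)=\sum_{j\sim i}y_{j,1},\qquad b_i(y)=1-t_i(y)-y_{i,n-1},$$
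all of which take values in $[0,1]$ on $\Delta$. From them we form
\begin{align*}
v&=\eps P-k(1-P), & g&=\max\{-\Phi,v\},\\
h_i&=(k+\tfrac32)\,t_i-k(k+2)\,b_i, & \kappa_{i,l}&=\eps(\tfrac12-o_{i,l})-R_l\,o_{i,l+1}\quad(l\leq n-2).
\end{align*}
The function $g$ is convex and piecewise affine. The gradient of $h_i$ has at most $N$ nonzero entries, each in $[0,3k^2]$. On $\Delta$ we also use the weights
$$\chi_i=\frac1L\ln\frac{m_i+\tau}{\tau},\qquad\sigma_i=\min\Big\{1,\frac{o_{i,1}}{\rho_1}\Big\},$$
both with values in $[0,1]$. Writing $f^+=\max\{f,0\}$, define for $y\in\Delta$
\begin{equation}\label{T}
T(y)=\partial g(y)+\sum_{i,l}\partial\kappa_{i,l}^+(y)+\eps y+\sum_i\chi_i(y)\,\partial h_i^+(y)-\mu\sum_i\sigma_i(y)^n\frac{\nabla m_i}{m_i(y)+\tau}.
\end{equation}
We call the $i$-th terms of the last two sums the $i$-th \emph{switch} and the $i$-th \emph{barrier}.

In Steps 2--4 we prove that $T$ is $n$-monotone. Fix $z_1,\dots,z_n\in\Delta$, put $z_{n+1}=z_1$, and fix a selection of every term of \eqref{T} at every $z_j$. The cost of this closed walk is the sum of the costs of the separate terms. For a convex function $f$ and selections $\zeta_j\in\partial f(z_j)$, the cost is the sum of the nonnegative \emph{gaps}
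$$D_j(f)=f(z_{j+1})-f(z_j)-\langle\zeta_j,z_{j+1}-z_j\rangle .$$
The term $\eps y$ costs $\eps E/2$, where $E=\sum_j\|z_{j+1}-z_j\|_2^2$. We write $\osc$ for the oscillation of a function over $z_1,\dots,z_n$. An index $i$ is called \emph{visited} if $o_{i,1}(z_j)<\rho_1$ for some $j$.

\emph{Step 2: the barriers, and the switches of the indices that are not visited.} Fix $i$ and put $r_j=(m_i(z_{j+1})+\tau)/(m_i(z_j)+\tau)$, so that $\prod_jr_j=1$. The $i$-th barrier costs $\mu\sum_j\sigma_i(z_j)^n(r_j-1)$.

Suppose that $i$ is not visited. Then $\sigma_i(z_j)=1$ for all $j$. Let $U=\osc\ln(m_i+\tau)$. Some $j$ satisfies $\ln r_j\geq U/n$, so the barrier costs
$$\mu\sum_j(r_j-1-\ln r_j)\geq\frac{\mu U^2}{2n^2}.$$
If $\chi_i$ were replaced by its minimum over the walk, the switch would have nonnegative cost. Since $\osc\chi_i=U/L$, its actual cost is at least
$$-\frac UL\,3k^2\sqrt N\sqrt{nE}\ \geq\ -\frac{\mu U^2}{2n^2}-\frac{9k^4Nn^3E}{2\mu L^2}\ \geq\ -\frac{\mu U^2}{2n^2}-\frac{\eps E}{2N},$$
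where we used $L\geq q$ and $\mu\leq\eps$. Together, barrier and switch cost at least $-\eps E/(2N)$.

Suppose that $i$ is visited, and let $s_j=\sigma_i(z_j)$. By the inequality of arithmetic and geometric means, the barrier costs at least $-\mu\varphi(s)$, where $\varphi(s)=\sum_js_j^n-n\prod_js_j$. This polynomial and its gradient vanish on the diagonal. On $[0,1]^n$ the absolute values of its second partial derivatives add up to at most $2n^3$. Taylor's formula gives
$$\varphi(s)\leq n^3(\osc\sigma_i)^2\leq n^4E/\rho_1^2.$$
So this barrier costs at least $-\eps E/(2N)$.

The term $\eps y$ makes up for all these losses. It remains to show that $g$, the functions $\kappa_{i,l}^+$ and the switches of the visited indices have nonnegative total cost. This is clear if no index is visited.

\emph{Step 3: the shape of a walk with a visited index.} At $z_j$ the $i$-th switch equals $a_j\nabla h_i$ with $a_j\in[0,1]$, and $a_j>0$ is possible only if $h_i(z_j)\geq0$. Since $h_i\leq k+2$ on $\Delta$, this switch costs at least $-n(k+2)$. At most $n$ indices are visited, so their switches together cost at least $-M$. We may therefore assume that every gap $D_j(\kappa_{i,l}^+)$ is less than $M$.

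If $l\leq n-2$ and $o_{i,l}(z_j)\leq\rho_l$, then $\kappa_{i,l}(z_j)\geq\eps/2-(\eps+R_l)\rho_l>0$. Consequently
$$M>D_j(\kappa_{i,l}^+)\geq-\kappa_{i,l}(z_{j+1})\geq R_l\,o_{i,l+1}(z_{j+1})-1.$$
We have shown that, for all $i,j$ and $l\leq n-2$,
\begin{equation}\label{progress}
o_{i,l}(z_j)\leq\rho_l\ \Rightarrow\ o_{i,l+1}(z_{j+1})\leq\rho_{l+1}.
\end{equation}
Let $i$ be visited, and renumber the walk cyclically so that $o_{i,1}(z_1)<\rho_1$. Then
\begin{equation}\label{shape}
o_{i,l}(z_l)\leq\rho\qquad(l=1,\dots,n-1).
\end{equation}
Another index $i'$ could be visited only at $z_n$. But then \eqref{progress} would give $o_{i',2}(z_1)\leq\rho$, contradicting \eqref{shape}. So $i$ is the only visited index.

For $l\leq n-2$, relation \eqref{shape} gives $t_i(z_l)\leq\rho$ and $b_i(z_l)\geq1-\rho$, hence $h_i(z_l)<0$ and $a_l=0$. The $i$-th switch therefore costs
$$a_{n-1}\big(h_i(z_{n-1})-h_i(z_n)\big)+a_n\big(h_i(z_n)-h_i(z_1)\big)\ \geq\ -a_{n-1}h_i(z_n).$$
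We may assume that $a_{n-1}>0$ and $h_i(z_n)>0$, and it is enough to prove
\begin{equation}\label{goal}
D_{n-1}(g)+D_n(g)\geq h_i(z_n).
\end{equation}

\emph{Step 4: proof of \eqref{goal}.} Write $y=z_n$, $t=t_i(y)$ and $b=b_i(y)$. From $h_i(z_{n-1})\geq0$ and \eqref{shape} we get $b_i(z_{n-1})\leq t_i(z_{n-1})\leq\rho$. Hence $P(z_{n-1})\geq1-2\rho$ and $v(z_{n-1})>0\geq-\Phi(z_{n-1})$. So $\partial g(z_{n-1})=\{\nabla v\}$ and
$$D_{n-1}(g)=g(y)-v(y).$$
Next, $D_n(g)=g(z_1)-\ell(z_1)$, where $\ell$ is a convex combination of the affine pieces of $g$ that are active at $y$. It suffices to treat each such piece separately. By \eqref{Phi} and \eqref{shape} we have $g(z_1)\geq-k^2\rho$.

Let $\ell=v$. Then $v(y)\geq-\Phi(y)\geq-(k-1)(1-P(y))$, so $t\leq1-P(y)\leq\eps$. Hence $h_i(y)\leq(k+2)\eps\leq k/2$. On the other hand $P(z_1)\leq\rho$, and so
$$D_n(g)\geq-k^2\rho+k(1-\rho)-\eps\rho\geq k/2.$$

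Let $\ell=-\xi$ with $\xi\in\Xi$. Then $g(y)=-\Phi(y)=-\langle\xi,y\rangle$. Since $h_i(y)>0$, we have $t>kb$, and Lemma \ref{marginal} applies. Using $-v(y)\geq kt-\eps$ and $\langle\xi,z_1\rangle\geq\xi_i-k^2\rho$, we obtain
\begin{align*}
D_{n-1}(g)+D_n(g)&\geq\xi_i-\Phi(y)+kt-\eps-2k^2\rho\\
&\geq2-\tfrac54\eps+kt-k^2b\ \geq\ (k+\tfrac32)t-k(k+2)b=h_i(y).
\end{align*}
This proves \eqref{goal}. Thus $T$ is $n$-monotone.

\emph{Step 5: maximality.} Let $u\in\R^I$ have the entries $u_{i,l}=2\eps(l-1)$, let $N_\Delta$ be the normal cone operator of $\Delta$, and put
$$\widetilde T=T+u+N_\Delta .$$
This operator is $n$-monotone. The map $T+u$ is bounded on $\Delta$ and has closed graph and nonempty convex values. Given $w\in\R^I$, apply Kakutani's fixed point theorem to
$$(y,\zeta)\mapsto\{\mathrm{proj}_\Delta(w-\zeta)\}\times(T(y)+u)$$
on the product of $\Delta$ with a large closed ball. A fixed point satisfies $w\in y+\widetilde T(y)$. By Minty's theorem $\widetilde T$ is maximal monotone.

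\emph{Step 6: $\widetilde T$ extends the given operator.} Let $c$ be the matrix that defines $S(A(\Gamma,3k^2),\Lambda)$. It suffices to find $\zeta_a\in T(e_a)+u$ with
\begin{equation}\label{dominate}
\langle\zeta_a,e_a-e_{a'}\rangle\leq c(a,a')\qquad\mbox{for all }a,a'\in I,
\end{equation}
because this says that $-c(a,\cdot)-\zeta_a\in N_\Delta(e_a)$. Let $a=(i,l)$. At $e_a$ we have $\chi_{i'}=0$ for $i'\neq i$. Moreover, $\kappa_{i',l'}(e_a)$ is positive if $i'=i$ and $l'\geq l$, and negative otherwise.

Suppose that $l\leq n-2$ and take any $\zeta_a$. Here $h_i(e_a)<0$, so all switches vanish. Consider the step to $(i,l+1)$. The active pieces of $g$ are functionals $-\xi$ that vanish at both ends of the step. The barriers cost nothing: all $m_{i'}$ are constant along the step, except for $m_i$ when $l=1$, and in that case $\sigma_i(e_a)=0$. The function $\kappa_{i,l}^+$ contributes $\eps$, the functions $\kappa_{i,l'}^+$ with $l'>l$ contribute $0$, the term $\eps y$ contributes $\eps$, and $u$ contributes $-2\eps$. The total is $0$, as required.

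Suppose that $l=n-1$. Then $\partial g(e_a)=\{\nabla v\}$, $\chi_i(e_a)=1$ and $h_i(e_a)=0$. We select $\nabla h_i\in\partial h_i^+(e_a)$. On the step to $(j,1)$ the barriers have nonpositive cost, so the total is at most
$$(\eps+k)-h_i(e_{(j,1)})+\eps+2\eps(n-2)\ \leq\ \tfrac12+k-h_i(e_{(j,1)}).$$
The right side equals $-1$ if $j\sim i$, and $\frac12+k+k(k+2)\leq3k^2$ otherwise.

This settles the cheap steps. Since $R_l\leq1/\mu$ for all $l$, the entries of $\zeta_a$ are bounded in absolute value by
$$k^2+\frac{2n}\mu+\eps+3k^2+\frac\mu\tau+\frac12\ \leq\ q+\frac1\tau\ \leq\ \frac2\tau .$$
Every step therefore costs at most $4/\tau\leq\Lambda$, and \eqref{dominate} holds for the expensive steps as well.\hfill$\Box$\medskip

We can now prove the main result.

\begin{theorem}\label{gap} Let $n\geq3$ be fixed. For $(2n-3)$-monotone operators $S$ on $\R^d$ with finite integer graph, $d$ being part of the input, it is NP-hard to distinguish between the following two situations:
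\begin{enumerate}
\item[(a)] for every linear monotone $B:\R^d\to\R^d$ there is a $w^*\in\R^d$ such that $G(S)\cup\{(x,w^*-Bx)\}$ is $n$-monotone for no $x\in\R^d$;
\item[(b)] $S$ has an extension that is maximal monotone and $n$-monotone.
\end{enumerate}
Consequently, every property of such operators that follows from (b) and implies the conclusion of Theorem \ref{BC} for $B=\Id$ is coNP-hard to decide.
\end{theorem}

\noindent{\bf Proof.} Apply Theorem \ref{facts}(iii) with $\delta=1/4$. Given $\Gamma$ on $N$ vertices, put $k=\lceil N^{1/4}\rceil$. We may assume $N$ so large that $k\geq2$ and $3k^2+2\leq N^{3/4}$. The operator $S=S(A(\Gamma,3k^2),\Lambda_0)$ has integer graph and can be computed in polynomial time. Since $\Lambda_0\geq6nk^2$, Theorem \ref{encoding} applies, and $S$ is $(2n-3)$-monotone. In particular it is $n$-monotone.

If $\omega(\Gamma)\geq N^{3/4}$, then $A(\Gamma,3k^2)$ is not copositive by \eqref{clique}. So \eqref{H} fails, and (a) follows from Proposition \ref{necessary}. If $\omega(\Gamma)\leq N^{1/4}$, then (b) holds by Theorem \ref{construction}. A property as in the last sentence of the theorem is false in the first case and true in the second.\hfill$\Box$

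\begin{remark}\rm (i) The order $2n-3$ in Corollary \ref{exact}(i) and Theorem \ref{gap} is the largest possible. By Remark \ref{suff} and Theorem \ref{BC}, situation (a) never occurs for a $(2n-2)$-monotone operator with finite graph. For the same reason there is no analogue for $n=2$.

(ii) Theorem \ref{construction} also has an unconditional consequence. For every $k\geq2$ there is a finite $(2n-3)$-monotone operator satisfying (a), all of whose parts with at most $k$ points satisfy (b). Take $S(A(\Gamma,3k^2),\Lambda)$, where $\Gamma$ is the complete graph on $3k^2+2$ vertices and $\Lambda$ is large. A part with at most $k$ points is indexed within $I'=V'\times\{1,\dots,n-1\}$ for some $V'$ with $k$ elements. Apply Theorem \ref{construction} to the complete graph on $V'$, and take the product of the resulting operator with the normal cone operator of $\{0\}$ in $\R^{I\setminus I'}$.
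\end{remark}

\section{Conclusions and further research}

For each fixed $n\geq3$, the hypothesis $p\leq F_{S,n}^*$ of \cite{bw,bc} is necessary for one-point extension at all $w^*$, and it is as hard to verify as copositivity when the dimension is unrestricted. The stronger condition of $(2n-2)$-monotonicity can be tested in polynomial time, but it misses some parts of maximal monotone $n$-monotone operators. Theorem \ref{gap} shows that, unless P $=$ NP, every sufficient condition that can be tested in polynomial time has this defect.

Two questions remain open. First, the entries used in Theorem \ref{gap} have polynomially many digits but are exponentially large, because of the logarithmic cut-offs. We do not know whether the theorem holds with polynomially bounded entries, as Corollary \ref{exact}(i) does. Second, Corollary \ref{exact}(iii) determines $h(n,d)$ only up to $3(n-1)$, and its exact value is unknown.

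\end{document}
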